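# Exact forward filtering backward sampling in linear time for a continuous time hidden Markov model with Cox process observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable linear Gaussian diffusion is observed on $[0,T]$ through a marked Cox process. We give an algorithm that returns independent paths whose law is exactly the smoothing distribution, with no discretisation error, particle error or burn-in. It is exact for every data set. For data generated by the model, possibly with other parameters, its expected cost is $O(T)$. After one forward pass, an exact draw from the filter or from a smoothing marginal has expected cost $O(1)$. The state space is unbounded, the noise may be degenerate and the intensity may grow exponentially. Neither log-concavity nor weakly informative observations are assumed. The construction also gives a strictly positive, exactly unbiased likelihood estimate with an explicit variance bound.

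## 1. Introduction

### 1.1. Background

When a hidden diffusion drives the intensity of a point process, the likelihood contains a path integral that cannot be evaluated. Jin, Singh and Chopin [1], motivated by single molecule microscopy, handle it with truncated Poisson estimates inside a particle filter. For a Brownian signal they show that the truncation bias is exponentially small in the inverse step size. They close by asking for a forward filtering backward sampling version of their method.

Several methods avoid time discretisation altogether. Path bounds give positive unbiased particle weights [2, 3], and there are MCMC samplers for diffusion driven Cox processes with the correct invariant law [4]. Their draws have the posterior law only in the limit of infinitely many particles or iterations. The same limitation applies to path space particle smoothers [5]. Exact samplers with finite expected cost now exist for elliptic diffusions and their bridges [6], but conditioning on a long record of noisy observations is a different problem. Rejection from the prior typically has a cost exponential in $T$.

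The closest work concerns perfect simulation of discrete time Feynman–Kac laws. Andrieu, Chopin, Doucet and Rubenthaler [7] use branching particles for bounded potentials. Lee, Doucet and Łatuszyński [8] obtain a cost quadratic in $T$ under strong mixing conditions. Under such conditions the conditional backward sampling particle filter gives approximate draws at cost $O(T\log T)$ [9]. Strong mixing fails for an Ornstein–Uhlenbeck signal. To our knowledge, no exact smoother with linear cost was known for the models considered here.

### 1.2. Contributions

We construct a forward filtering backward sampling algorithm that is exact and whose cost has the optimal order in $T$ (Theorems 5 and 6). It uses pointwise evaluations of the intensity and mark density, together with bounds on their growth and Lipschitz constants. The smoother does not need to know a forgetting rate, because the forward pass checks a computable condition.

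The forward pass cuts time into blocks adapted to the data. It writes the kernel of each block as an explicit rank one kernel plus a small remainder. The remainder contains the discretisation error, the tails of the state space and the memory of the block. We arrange for it to be **non-negative and simulable**. The posterior then becomes a mixture of independent pieces, nearly all short, and the backward pass samples this mixture by a subcritical recursion.

Several ingredients come from earlier work. The rank one splitting is in the spirit of Nummelin [10]. The forgetting estimate adapts the argument of [11, 12]. The recursion is a Bernoulli race [13], modelled on perfect samplers for polymer and spin systems [14, 15]. Paths are bounded by applying the Gumbel-max construction [16] to a Lévy-type expansion, following the use of such expansions in [17].

Section 2 formulates the problem. Section 3 treats a single block, and Section 4 gives the algorithm and the main results. Section 5 contains examples. The proofs are in the Appendix.

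## 2. Problem Formulation

### 2.1. Notation

We write $i:j$ for $i,\dots,j$ and $\mathsf B_a=[-a,a)^d$. Constants $C,c>0$ may change from line to line and never depend on $T$ or on the realised data.

One unit of cost is charged for an arithmetic operation, comparison, integer part or elementary function of real numbers. The same charge applies to a uniform draw and to one evaluation of $\lambda$, $g$, $\kappa$, $e^{At}$ or $\Sigma_t$, defined below.

To *simulate* a measure of mass at most one is to return a point distributed according to it, and to report failure with the remaining probability. A simulated path is a finite record. From it, values at dyadic times are generated exactly and other values to any tolerance, without further rejection (Appendix A).

### 2.2. Hidden Markov Model Formulation

The signal solves $dX_t=AX_t\,dt+\sigma\,dW_t$ in $\mathbb R^d$, with $X_0\sim\nu$. A non-zero long-run mean is removed by translation. The horizon $T$ is a positive integer. Given $X$, the arrival times $t_i\in(0,T]$ form a Poisson process of intensity $\lambda(X_t)$, and the marks $y_i$ have densities $g(\cdot\mid X_{t_i})$.

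**(A1)** The eigenvalues of $A$ have negative real parts. The matrix $\Sigma_t=\int_0^te^{As}\sigma\sigma^\top e^{A^\top s}ds$ is invertible for $t>0$, and $\nu$ is a non-degenerate Gaussian density.

After a linear change of coordinates we may assume $|e^{At}|\le\varrho^t$ with $\varrho<1$.

**(A2)** The functions $\lambda$ and $g$ are positive, and $\log\lambda$ has a known Lipschitz constant. Put
$$\mu(x,y)=\frac{\lambda(x)g(y\mid x)}{\lambda(0)g(y\mid 0)}.$$
There are known $\beta\ge0$ and $\kappa(y)\ge1$ such that $\log\mu(x,y)\le\kappa(y)(1+|x|)$, and $\log\mu(\cdot,y)$ is $\kappa(y)r^\beta$-Lipschitz on $\{|x|\le r\}$ for every $r\ge1$.

Define
$$\Lambda_{s,t}(X)=\prod_{s<t_i\le t}\mu(X_{t_i},y_i)\,\exp\Big(-\int_{[s,t]\cap[0,T]}\lambda(X_u)\,du\Big).$$
The smoothing distribution is the law of $X$ reweighted by $\Lambda_{0,T}$. The likelihood is
$$\mathcal L=\mathbb E\{\Lambda_{0,T}(X)\}\prod_i\lambda(0)g(y_i\mid0).$$

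We add two *dummy steps* by setting $X_{-1}=0$ and drawing $X_{T+1}\sim\nu$ independently. Each has transition density $\nu(x')$, no intermediate path and no likelihood factor.

The size of the data is measured by
$$D_u=\Big(1+\sum_{u-1<t_i\le u}\kappa(y_i)\Big)^3,\qquad D(s,t)=\sum_{s<u\le t}D_u,\qquad s,t,u\in\mathbb Z.$$
Fix a threshold $\bar D\ge2$. An integer $s$ is *calm* if
$$D(s-\ell,s)\le\bar D\ell\quad\text{and}\quad D(s,s+\ell)\le\bar D\ell\qquad\text{for all }\ell\ge1.$$
Two scans of the running extrema of the partial sums of $D_u-\bar D$ find the calm times. Those in $[0,T]$ cut $[-1,T+1]$ into intervals, called *gaps*.

The next assumption is needed only when the cost is averaged over the data.

**(A3)** The data are random. Uniformly in $T$, $u$, $s$ and $\ell$, we have $\mathbb ED_u\le\bar D/12$ and, for every even $k$,
$$\mathbb E\,|D(s,s+\ell)-\mathbb ED(s,s+\ell)|^k\le C_k\ell^{k/2}.$$

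Section 5 verifies (A3) for data generated by the model.

## 3. Filtering on a Single Block

Let $V(x)=\exp(|\lfloor x\rfloor|^{3/2})$, with the integer part taken coordinatewise. For integers $-1\le s<t\le T+1$, define a kernel from starting points to paths on $[s,t]$ by
$$\mathbf Q(x,d\omega)=\mathbb P(d\omega\mid X_s=x)\,\Lambda_{s,t}(\omega)\,\frac{V(\omega_t)}{V(x)}.$$
Let $Q(x,x')$ be the density of its endpoint $\omega_t$. The factors $V$ cancel between consecutive blocks. Their purpose is to make the estimates uniform in $x$.

**Lemma 1.** There is an exponent $p$, depending only on the model, with the following property. Let $n\ge\max\{2,D(s,t)\}$. At cost $Cn^p$ one can construct a grid of dyadic cubes (*cells*) of side $\rho\in[cn^{-p},1]$ and a decomposition into non-negative kernels
$$\mathbf Q(x,d\omega)=f(\omega)\hat{\mathbf Q}(x,d\omega)+\mathbf R(x,d\omega),$$
such that:

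1. The endpoint density $\hat Q$ of $\hat{\mathbf Q}$ is constant on pairs of cells and is given by a table with at most $Cn^p$ non-zero entries. Also $\hat Q(0,0)>0$, and the bridge $\hat{\mathbf Q}(x,\cdot\mid\omega_t=x')$ can be simulated.
2. We have $e^{-1/n}\le f\le e^{1/n}$. For a path drawn in part 1 and $0\le\theta\le e^{-1/n}$, one can flip a coin of probability $(f(\omega)-\theta)/(e^{1/n}-\theta)$.
3. The measure $e^{n^2}\mathbf R(x,\cdot)$ has mass at most one and can be simulated.

Each simulation has expected cost at most $Cn^p$, uniformly in $x$, $x'$ and $\theta$.

*Proof.* See Appendix B.

Applying this lemma to the whole time interval would cost a high power of $T$. We apply it to short blocks instead, and extract from each a part that forgets its starting point.

For an integer $1\le a\le n$, let $q$ be the probability density proportional to $\hat Q(0,\cdot)\mathbb I_{\mathsf B_a}$. Put
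$$h(x)=e^{-1/n}\min_{x':\,q(x')>0}\frac{\hat Q(x,x')}{q(x')},\qquad
\varepsilon=e^{-n^2}+\max_x\int\big(e^{1/n}\hat Q(x,x')-h(x)q(x')\big)dx'. \tag{1}$$
These are finite computations, and $z=\max h\ge h(0)>0$. Choose $a$ to minimise $\varepsilon/z$.

Where $\hat Q>0$, let $\theta=h(x)q(x')/\hat Q(x,x')\le e^{-1/n}$. Then
$$\mathbf Q=\mathbf H+\mathbf E,\qquad \mathbf H=\theta\hat{\mathbf Q},\qquad \mathbf E=(f-\theta)\hat{\mathbf Q}+\mathbf R\ge0. \tag{2}$$
The endpoint density of $\mathbf H$ is $h(x)q(x')$, and its bridges are those of $\hat{\mathbf Q}$.

The measure $\mathbf E(x,\cdot)/\varepsilon$ is simulated by choosing among three exclusive alternatives:

- With probability $e^{-n^2}/\varepsilon$, run the sampler in part 3 of Lemma 1.
- With sub-probability density $(e^{1/n}\hat Q(x,x')-h(x)q(x'))/\varepsilon$, select $x'$, draw a bridge to it and flip the coin in part 2.
- Otherwise fail.

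Finally, divide $\mathbf Q,\mathbf H,\mathbf E,h$ and $\varepsilon$ by $z$, so that $\max h=1$. We call the result the *splitting* of the block.

## 4. Exact Forward Filtering Backward Sampling

From now on constants may depend on $\bar D$, although $p$ does not.

### 4.1. The Forward Pass

> **Algorithm 1: Forward pass**
>
> 1. Find the calm times and set $L=2$.
> 2. Set $s_0=-1$. Let $s_k$ be the first calm time in $[s_{k-1}+L,T]$, or $T+1$ if there is none. Stop at $s_K=T+1$.
> 3. For $k\in\{1:K\}$, split $[s_{k-1},s_k]$ using $n_k=\max\{L,D(s_{k-1},s_k)\}$. This gives $h_k,q_k,\mathbf E_k,\varepsilon_k,z_k$.
> 4. Put $q_0=\delta_0$ and $h_{K+1}=1/V$. Compute $\alpha_k=\int h_{k+1}\,dq_k\le1$ for $k\in\{0:K\}$.
> 5. Stop if
> $$\varepsilon_k\le\alpha_{k-1}\alpha_k/16\qquad\text{for all }k\in\{1:K\}. \tag{3}$$
> Otherwise double $L$ and return to step 2.

Termination rests on the following estimate, stated for $Q$ before division by $z$.

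**Lemma 2.** There is a function $\psi(x)=e^{-c|x|^{3/2}}$ such that, for $L\ge40$, every block $[s,t]$ in step 2 satisfies $Q(0,0)\ge e^{-CD(s,t)}$ and, for all $x,x'$,
$$Q(x,x')\le C_a\psi(x)\psi(x')\,Q(v,v'),\qquad v,v'\in\mathsf B_a, \tag{4}$$
$$|Q(x,x')Q(0,0)-Q(x,0)Q(0,x')|\le Ce^{-cL}Q(0,0)^2. \tag{5}$$

*Proof.* See Appendix C.

**Lemma 3.** There is $L_0$, depending only on the model and $\bar D$, such that (3) holds for every data set whenever $L\ge L_0$.

*Proof.* See Appendix D.

### 4.2. The Backward Pass

The smoothing distribution, extended by the dummy steps, is proportional to
$$\delta_0(dx_0)\,\mathbf Q_1\cdots\mathbf Q_K\,V(x_K)^{-1},\qquad x_k=X_{s_k}. \tag{6}$$
Substitute (2) and expand. In each term, join $k-1$ to $k$ when block $k$ uses $\mathbf E_k$. This partitions $\{0:K\}$ into intervals, called *runs*. To a run $\gamma=\{i:j\}$ attach the measure
$$\mathbf W_\gamma=\frac{q_i(dx_i)\,\mathbf E_{i+1}\cdots\mathbf E_j\,h_{j+1}(x_j)}{\alpha_i\cdots\alpha_j},$$
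and let $w_\gamma$ be its mass. A singleton has mass one.

Since each $\mathbf H_k$ has a product endpoint density, a draw from the normalisation of (6) is obtained in three stages:

1. Choose a partition with probability proportional to $\prod_\gamma w_\gamma$.
2. Sample the runs independently from $\mathbf W_\gamma/w_\gamma$.
3. Connect adjacent runs by bridges of the kernels $\hat{\mathbf Q}_k$.

For $U\subset\{0:K\}$, let $Z(U)$ be the sum of $\prod w_\gamma$ over the partitions of $U$ into intervals of integers, with $Z(\emptyset)=1$. The same expansion gives
$$\mathcal L=Z(\{0:K\})\,\prod_{k=1}^Kz_k\,\prod_{k=0}^K\alpha_k\,\prod_i\lambda(0)g(y_i\mid0). \tag{7}$$

The masses $w_\gamma$ are unknown, but for $i<j$ we can simulate $16^{j-i}\mathbf W_\gamma$. Draw $x_i\sim q_i$ and simulate $\mathbf E_k/\varepsilon_k$ successively for $k\in\{i+1:j\}$. If none fails, accept with probability
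$$h_{j+1}(x_j)\,\frac{16^{j-i}\varepsilon_{i+1}\cdots\varepsilon_j}{\alpha_i\cdots\alpha_j},$$
which is at most one by (3). We call this a *trial* of $\gamma$.

> **Algorithm 2: $\mathrm{RUN}(v,U)$, for $v\in U$**
>
> Repeat the following round until a value is returned.
>
> 1. Draw independent $a,b$ with $\Pr(a=j)=\Pr(b=j)=\frac{15}{16}16^{-j}$, $j\ge0$. Put $\gamma=\{v-a:v+b\}$.
> 2. If $\gamma=\{v\}$, return it with a draw from $\mathbf W_{\{v\}}$.
> 3. If $\gamma\not\subset U$, end the round. Otherwise perform a trial of $\gamma$, and end the round if it fails.
> 4. List $\gamma\setminus\{v\}$ as $u_1,\dots,u_l$. For $j\in\{1:l\}$, call $\mathrm{RUN}(u_j,U\setminus\{v,u_1,\dots,u_{j-1}\})$. If every call returns a singleton, return $\gamma$ with the output of the trial.

The recursive calls serve only as coin flips, and their outputs are discarded. The set $U$ is stored as an array of flags, which each call restores.

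> **Algorithm 3: Backward pass**
>
> 1. Set $U=\{0:K\}$.
> 2. While $U\neq\emptyset$, call $\mathrm{RUN}(\max U,U)$, keep its output and remove the returned run from $U$.
> 3. Connect adjacent runs by bridges, and return the path on $[0,T]$.

Let $m_u=C(n_u+n_{u+1})^p$, with $n_0=n_{K+1}=0$. After enlarging $C$ and $p$, this bounds the expected cost of the operations at index $u$ and on its two adjacent blocks.

**Lemma 4.** Under (3), $\mathrm{RUN}(v,U)$ returns an interval $\gamma$ with $v\in\gamma\subset U$ with probability $w_\gamma Z(U\setminus\gamma)/Z(U)$, together with a draw from $\mathbf W_\gamma/w_\gamma$. Its expected cost is at most $3\sum_u2^{-|u-v|}m_u$.

*Proof.* See Appendix E.

### 4.3. Exactness and Cost

Define $\mathcal C=\sum D(s,t)^p$, where the sum is over the gaps $[s,t]$.

**Theorem 5.** Assume (A1) and (A2). For every $T$ and every data set:

1. Algorithm 1 is deterministic and costs at most $C\mathcal C$.
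2. Each execution of Algorithm 3 returns an independent path with exactly the smoothing distribution, at expected cost at most $C\mathcal C$.
3. For every integer $N\ge1$, an expected cost of $CN\mathcal C$ gives an estimate $\hat{\mathcal L}>0$ with
$$\mathbb E\hat{\mathcal L}=\mathcal L,\qquad \operatorname{Var}(\hat{\mathcal L}/\mathcal L)\le\exp\Big(\frac{T+2}{16N}\Big)-1.$$

We always have $\mathcal C\le D(-1,T+1)^p$, so the cost is polynomial in the size of the data. If $D_u\le\bar D$ for all $u$, then $\mathcal C\le\bar D^p(T+2)$. Cox process data do not obey such a uniform bound, but the cost remains linear on average.

**Theorem 6.** Assume (A1)–(A3), and average over the data as well as the algorithm. Then:

1. $\mathbb E\,\mathcal C\le CT$. An exact smoothing path therefore costs $O(T)$, including the forward pass.
2. After the forward pass, an exact draw of $(X_u)_{t-1\le u\le t}$ given all the data costs $O(1)$, uniformly in $T$ and $t\in\{1:T\}$.
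3. If Algorithm 1 is started from a fixed $L\ge L_0$, the same holds for an exact draw of $X_t$ given the data up to time $t$.

*Proofs.* See Appendix F.

### 4.4. Further comments

The order in Theorem 6(1) is optimal, since the output has length proportional to $T$.

By Theorem 5(3), $\hat{\mathcal L}$ can be used in a pseudo-marginal Metropolis–Hastings algorithm without changing the parameter posterior. The choice $N=T+2$ keeps its relative variance below $0.07$ for every data set.

Taking $\lambda$ constant gives the posterior of an ordinary state-space model with observations at fixed times. Both theorems cover that case.

## 5. Examples

**Intensities and marks.** The condition on $\lambda$ holds for any Lipschitz intensity bounded away from zero. It also holds for the log-Gaussian Cox process $\lambda(x)=\exp(b_0+b^\top x)$. With either choice, (A2) holds for unmarked observations with constant $\kappa$. It holds for marks $\mathcal N(Hx,\Sigma)$ with $\kappa(y)=C(1+|y|)$ and $\beta=1$.

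**The single molecule model.** The Ornstein–Uhlenbeck signal and the exponential depth-dependent intensity of [1] satisfy our assumptions. The Born and Wolf image function has zeros, which (A2) excludes. It suffices to mix it with an arbitrarily small proportion of the radial density proportional to $(1+r^2)^{-3/2}$, centred on the molecule.

Indeed, the Born and Wolf amplitude and its first derivatives are Fourier transforms of smooth functions on a disc. Integration by parts and stationary phase on the boundary bound them by $C(1+|x_3|)^2(1+r)^{-3/2}$. For the mixture, $|\nabla_x\log g|$ and $g(y\mid x)/g(y\mid0)$ are therefore bounded by polynomials in $|x|$, uniformly in $y$. Thus (A2) holds with constant $\kappa$.

**Data generated by a model.** Suppose the data come from any model satisfying (A1) with Lipschitz log-intensity, not necessarily the model being fitted. Suppose also that its marks satisfy $\mathbb E[\kappa(Y)^k\mid X=x]\le C_ke^{C_k|x|}$ for every $k$, as in the examples above.

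Given the signal, the sum defining $D_u$ is compound Poisson, with $k$th cumulant at most $C_k\exp(C_k\sup_{[u-1,u]}|X|)$. Hence the $D_u$ have uniformly bounded moments of every order. They also inherit geometric $\alpha$-mixing from the signal. For such a sequence, a centred sum of $\ell$ consecutive terms has $k$th moment $O(\ell^{k/2})$ for even $k$ [18, Section 1.4]. So (A3) holds once $\bar D$ is large enough.

## 6. Conclusion

For stable linear Gaussian signals with Cox process observations, exact smoothing has the same order of cost in $T$ as one pass of a particle filter with a fixed number of particles. The errors of a grid approximation can be kept as a non-negative remainder, which is simulated only where it is needed.

This is a complexity result, and we report no implementation. The exponent $p$ grows with the dimension, and the proved constants are far too large for practical use. The analysis does not cover Brownian or unstable signals, or observation densities with exact zeros. Section 4.2 uses only the splitting (2), so a cheaper construction of that splitting would immediately improve the algorithm.

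## Appendix A. Paths with a known bound

**A bounded Gaussian sequence.** Let $G_a$ be independent standard Gumbel variables and $U_a$ independent uniforms, for $a\ge1$. Put
$$\xi_a=\sqrt{-2\log(1-\exp(-e^{-G_a}))}\,\cos(2\pi U_a).$$
These are independent standard Gaussians. Since $1-e^{-v}\ge\min(v,1)/2$, we have $\xi_a^2\le2(G_a^++1)$.

Let $\pi_a=1/(a(a+1))$ and $S_*=\max_a(G_a+\log\pi_a)$. Then $S_*$ is standard Gumbel, and the maximising index is independent of it with law $\pi$. Given both, the other $G_a$ are independent Gumbels truncated from above. We can therefore draw $S_*$ first and generate any $\xi_a$ on demand at cost $O(1)$, knowing that
$$\xi_a^2\le2\big(S_*^++1+2\log(a+1)\big)\qquad\text{for all }a.$$

**The expansion.** Consider a block of length at most $n$, started from $x$. At level $0$, generate $X$ successively at the integers. At level $j\ge1$, generate the new points of the grid $2^{-j}\mathbb Z$ given their two neighbours. Dummy steps are not subdivided. In terms of the standard Gaussian variables used,
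$$X_u=\mathbb E_xX_u+\sum_a\phi_a(u)\xi_a,\qquad \phi_a(u)=\operatorname{Cov}(X_u,\xi_a).$$

On $[0,T]$, the covariance of $X_u$ is bounded and that of $X_u-X_v$ is $O(|u-v|)$. Hence $|\phi_a|\le C$ and $|\phi_a(u)-\phi_a(v)|\le C|u-v|^{1/2}$. By the Markov property, a function $\phi_a$ of level $j\ge1$ vanishes outside the interval being subdivided. Thus at most $d$ such functions are non-zero at a given time, and
$$|\phi_a(u)|\le C2^{-j/2},\qquad|\phi_a(u)-\phi_a(v)|\le C2^{-j/4}|u-v|^{1/4}.$$

Fix $\Delta=2^{-m}$, and call the values on this grid the *skeleton*. Use one bounded sequence, with maximum $S_1$, for levels at most $m$. Use an independent one, with maximum $S_2$, for the finer levels. Number each by level, and put $S=1+S_1^++S_2^+$.

A coefficient of level $j$ has index at most $Cn2^j$, so its absolute value is at most $C\sqrt{nS(j+1)}$. Summing over levels gives, with constants independent of $m$,
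$$\sup_u|X_u|+\sup_{u\ne v}\frac{|X_u-X_v|}{|u-v|^{1/4}}\le M:=C(|x|+n^2\sqrt S),\qquad |X_t|\le\varrho|x|+Cn^2\sqrt S. \tag{8}$$
The Hölder bound concerns the part of the block in $[0,T]$. For $j\ge m$, the levels above $j$ contribute at most
$$C\sqrt{n(1+S_2^+)}\;2^{-j/4}. \tag{9}$$

**Decisions.** Every test involving non-dyadic times compares a fresh uniform with a function of finitely many path values. That function has a known Lipschitz constant on a ball containing the path and its approximations. We refine those values until (9) decides the comparison.

The probability of remaining undecided decreases geometrically with the level. The expected number of levels is therefore logarithmic in the Lipschitz constant, the number of values, $n$ and $S$. In Appendix B this logarithm is polynomial in $n$, $|x|$ and $S$ in Step 3, and in $n$ alone in Step 5.

Decisions depend only on the coefficients that were read. The unread coefficients keep their conditional law, so an accepted path can be refined freely.

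## Appendix B. Proof of Lemma 1

By convexity of $r\mapsto r^{3/2}$, the inequality $|x'|\le\varrho|x|+b$ implies $|x'|^{3/2}\le\varrho|x|^{3/2}+Cb^{3/2}$. Since $\log V(x)=|x|^{3/2}+O(1+|x|^{1/2})$, it also implies
$$\log V(x')-\log V(x)\le-c|x|^{3/2}-c|x'|^{3/2}+C(1+b^{3/2}). \tag{10}$$
All time integrals below are over $[s,t]\cap[0,T]$. We choose $r$, $R$, $1/\Delta$ and $1/\rho$ in that order, each polynomially bounded in $n$.

**Step 1: a crude weight.** By (8) and (A2), $\lambda(X_u)$ varies by a factor of at most two over time intervals of length $cM^{-4}$. The path on a dyadic grid of that order gives a step function $\lambda^\circ$ with $\lambda^\circ_u\le\lambda(X_u)\le2\lambda^\circ_u$.

Let $w$ be the density of the Gumbel law with respect to the law of twice a Gumbel variable. With $v=e^{-b/2}$, we have $w(b)=2ve^{v-v^2}\le3e^{-b^+/2}$. Define
$$\Omega=w(S_1)w(S_2)\exp\Big(n(1+M)-\frac12\int\lambda^\circ\Big)\frac{V(X_t)}{V(x)}.$$
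By (8), (10) and Young's inequality,
$$\begin{aligned}
\log\Omega&\le-\frac S2+Cn|x|+Cn^3S^{3/4}-c|x|^{3/2}-\frac14\int\lambda(X_u)du\\
&\le Cn^{12}-2|x|-\frac S4-\frac14\int\lambda(X_u)du.
\end{aligned}$$
Take $r$ to be a large multiple of $n^{12}$. Then $\Omega\le e^{-n^2-|x|}$ unless
$$\max\Big\{|x|,\;S,\;\int\lambda(X_u)du\Big\}\le r. \tag{11}$$

**Step 2: the bulk.** Within this proof, write $x_0,\dots,x_J$ for the skeleton and $c_j=\rho\lfloor x_j/\rho\rfloor$. For a non-dummy step put $\zeta_j=\Sigma_\Delta^{-1/2}(x_j-e^{A\Delta}x_{j-1})$.

Under (11), $M\le Cr$, and on $[s,t]\cap[0,T]$ (if it has positive length)
$$\sup_u\lambda(X_u)\le CM^4\int\lambda(X_u)du\le Cr^5.$$
The standard Gaussian vector $\zeta_j$ is a linear function of at most $C(n+m)$ coefficients. Hence (11) also gives
$$|\zeta_j|\le C\sqrt{(n+m)nr(m+1)}\le Cr\Delta^{-1/4}.$$

Let $R$ be a large multiple of $r^5$. Call a step *admissible* if $|c_{j-1}|,|c_j|\le R$ and, unless it is a dummy step,
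$$\lambda(c_{j-1})\le R,\qquad|\Sigma_\Delta^{-1/2}(c_j-e^{A\Delta}c_{j-1})|\le R\Delta^{-1/4}.$$
The *bulk* is the event that every step is admissible and $S_2\le r$.

We require $\rho\le\Delta$ and $2\sqrt d\,\rho\,|\Sigma_\Delta^{-1/2}|\le1$. Then (11) implies the bulk event. Let $\mathbf R$ be the part of $\mathbf Q$ outside the bulk.

**Step 3: proof of part 3.** Continue with probability $e^{-|x|}$, and otherwise fail. Draw $S_1$ and $S_2$ as twice independent Gumbels, and generate the path given them. Fail if it lies in the bulk. Otherwise accept it if three conditionally independent coins succeed, with probabilities
$$e^{n^2+|x|}\Omega,\qquad e^{-n(1+M)}\prod_{s<t_i\le t}\mu(X_{t_i},y_i),\qquad \exp\Big(-\int\big(\lambda(X_u)-\tfrac12\lambda_u^\circ\big)du\Big).$$
The first is at most one by Steps 1 and 2. The second is at most one because $\sum\kappa(y_i)\le n$. Multiplying the probabilities and the proposal density shows that the accepted path has law $e^{n^2}\mathbf R(x,\cdot)$.

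For the third coin, thin a Poisson process of rate $2\lambda^\circ$ and fail at the first retained point. Each point is retained with probability between $1/4$ and $3/4$, so at most four points are examined on average.

The conditional expected cost is polynomial in $n$, $|x|$ and $S$. The initial factor $e^{-|x|}$ and the exponential tail of $S$ make the total expected cost polynomial in $n$, uniformly in $x$.

**Step 4: proof of part 1.** Let $u$ lie in the non-dummy step $j$, which starts at time $u_0$. Given the skeleton, $X_u$ has mean
$$e^{A(u-u_0)}x_{j-1}+\operatorname{Cov}(X_u,\zeta_j)\zeta_j,$$
and the covariance matrix here is $O(\sqrt\Delta)$. Together with (9), this gives $|X_u-c_{j-1}|\le CR\Delta^{1/4}$ in the bulk.

Let $\hat X_u=c_{j-1}$ on this step. By (A2), a polynomially small $\Delta$ ensures that, in the bulk,
$$\sum_{s<t_i\le t}\big|\log\mu(X_{t_i},y_i)-\log\mu(\hat X_{t_i},y_i)\big|\le\frac1{3n},\qquad |\lambda(X_u)-\lambda(\hat X_u)|\le b:=\frac1{3n^2}. \tag{12}$$

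Let $p_j$ be the transition density of step $j$. The function $\det\Sigma_u$ is analytic and positive for $u>0$, so $|\Sigma_\Delta^{-1}|\le C\Delta^{-C}$. Also $J\le n/\Delta$. A polynomially small $\rho$ therefore meets the requirements of Step 2 and ensures, in the bulk,
$$\sum_j|\log p_j(x_{j-1},x_j)-\log p_j(c_{j-1},c_j)|\le\frac1{3n}. \tag{13}$$

The fine coefficients are independent of the skeleton. Take as reference measure their law restricted to $\{S_2\le r\}$, times Lebesgue measure on $x_{1:J}$. Define $\hat{\mathbf Q}$ by the density
$$\frac{V(c_J)}{V(c_0)}\,\Lambda_{s,t}(\hat X)\prod_jp_j(c_{j-1},c_j)\,\mathbb I\{\text{step }j\text{ is admissible}\}.$$
This is a product of functions of consecutive cells, supported on polynomially many cells at each time. Moreover $\Pr(S_2\le r)=\exp(-e^{-r})$ is known. Matrix multiplication therefore gives $\hat Q$. The constant sequence $c_j=0$ is admissible, so $\hat Q(0,0)>0$.

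To draw a bridge, sample the intermediate cells by finite-state forward filtering backward sampling. Place the skeleton points uniformly in those cells, and draw $S_2$ conditionally on $S_2\le r$.

**Step 5: proof of part 2.** Let $f$ be the density of the bulk part of $\mathbf Q$ with respect to $\hat{\mathbf Q}$. Since $V$ is constant on cells, (12) and (13) give
$$f=f_0\exp\Big(-\int\big(\lambda(X_u)-\lambda(\hat X_u)\big)du\Big),\qquad|\log f_0|\le\frac2{3n},$$
where $f_0$ depends on finitely many path values.

Let $\ell\le n$ be the length of the integration interval. If $\ell=0$, put $\tilde f=f_0$. Otherwise draw a unit rate Poisson process on this interval times $[0,2b]$, conditioned to be non-empty. Let $I$ indicate that no point lies below the graph of $v_u=\lambda(X_u)-\lambda(\hat X_u)+b$. Then, given the path,
$$e^{-\int v}=e^{-2b\ell}+(1-e^{-2b\ell})\,\mathbb EI.$$
Thus $\tilde f=f_0e^{(2I-1)b\ell}$ has conditional mean $f$ and lies in $[e^{-1/n},e^{1/n}]$. Accepting with probability $(\tilde f-\theta)/(e^{1/n}-\theta)$ gives the required coin. ∎

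## Appendix C. Proof of Lemma 2

**One step.** Let $k_u$ be the density $Q$ for $[u-1,u]$. We first show that
$$e^{-C_aD_u}\,\mathbb I_{\mathsf B_a}(x)\mathbb I_{\mathsf B_a}(x')\le k_u(x,x')\le e^{CD_u}\psi(x)\psi(x'). \tag{14}$$

The prior bridge is a mean of size at most $C(|x|+|x'|)$ plus a centred continuous Gaussian process whose law does not depend on $x,x'$. With positive probability that process stays in the unit ball. On this event, for $x,x'\in\mathsf B_a$, (A2) gives $\lambda\le C_a$ and $\log\mu(\cdot,y_i)\ge-C_a\kappa(y_i)$ along the path. This proves the lower bound.

For the upper bound, put $\bar\kappa=\sum_{u-1<t_i\le u}\kappa(y_i)$. Gaussian concentration bounds the bridge expectation of $\Lambda_{u-1,u}$ by
$$\exp\{C\bar\kappa(1+|x|+|x'|)+C\bar\kappa^2\}.$$
Apply (10) with $b=|x'-e^Ax|$, and absorb $Cb^{3/2}$ in the Gaussian transition density. Young's inequality and $\bar\kappa^3\le D_u$ then give the upper bound. Both bounds are immediate for dummy steps.

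Restricting all intermediate positions to $\mathsf B_1$ now gives $Q(0,0)\ge e^{-CD(s,t)}$.

**Reduction.** Number the unit steps of the block $1:\ell$. We may assume that $\ell\ge L$ and that, for every $j$, both the first $j$ and the last $j$ values of $D_u$ sum to at most $\bar Dj$. For interior blocks this holds by construction. For an end block, repeat its dummy step sufficiently often. This leaves $Q$ unchanged, and the condition at that end follows from $\bar D\ge2$.

Call a step *mild* if $D_u\le20\bar D$. Call an interior time mild if both adjacent steps are mild. At most $j/20$ of the first $j$ steps are not mild. Hence at least $0.9i-1$ of the times $1:i-1$ are mild, and the same holds from the other end.

Let $\mathsf B$ be a large box and $\eta=\int_{\mathsf B^c}\psi<1$. By (14), there is $\Theta\ge1$, independent of $\mathsf B$ and $a$, with the following properties for the first $i$ steps:

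- Paths from $x$ to a given endpoint, with $j$ specified intermediate positions outside $\mathsf B$, have total weight at most $\psi(x)\Theta^i\eta^j$ times $\psi$ of that endpoint.
- If step $i$ is mild, the kernel from $v\in\mathsf B_a$ to a point of $\mathsf B\cup\mathsf B_a$ is at least $c_{a,\mathsf B}\Theta^{-i}$. To see this, keep the intermediate positions in $\mathsf B_1$.

The same statements hold at the other end, and we may also assume $Q(0,0)\ge\Theta^{-\ell}$. Fix $\mathsf B$ so that $4\Theta^4\eta^{1/5}\le1/2$.

**Proof of (4).** Decompose the paths from $x$ to $x'$ according to the first and last mild times, $i$ and $\ell-j$, at which they lie in $\mathsf B$. Compare the initial piece with the kernel from $v$, and the final piece with the kernel to $v'$. The two properties bound the contribution of $(i,j)$ by
$$C_a\psi(x)\psi(x')(\Theta^2\eta^{0.9})^{i+j}Q(v,v').$$
Paths with no such time satisfy the same bound with $\ell$ in place of $i+j$. Since $\Theta^2\eta^{0.9}\le1/2$, summation gives (4).

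**Proof of (5).** There is $\tau\in(0,1)$ such that $\tau\le k_u\le1/\tau$ on $\mathsf B^2$ at mild steps. At these steps write
$$k_u\otimes k_u=\tau^2\mathbb I_{\mathsf B^4}+k_u',$$
and at the others put $k'_u=k_u\otimes k_u$. Then $0\le k_u'\le k_u\otimes k_u$. At mild steps the upper bound improves by the factor $1-\tau^4$ on $\mathsf B^4$.

Expand the product over $u$. Each $k_u'$ commutes with exchanging the two paths. A term containing an indicator is therefore symmetric in the two starting points, as one sees by cutting at its first indicator. All these terms cancel on the left of (5). It remains to bound $k'_1\cdots k'_\ell$ from $(x,0)$ or $(0,x)$ to $(x',0)$.

Pairs of paths with at least $\ell/2$ mild steps in $\mathsf B^4$ contribute at most $C(1-\tau^4)^{\ell/2}Q(0,0)^2$, by (4). Any other pair has at least $0.45\ell$ steps with an endpoint outside $\mathsf B$. It therefore has at least $(0.45\ell-2)/2\ge\ell/5$ interior positions outside $\mathsf B$. These pairs contribute at most
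$$4^\ell\Theta^{2\ell}\eta^{\ell/5}\le2^{-\ell}Q(0,0)^2.$$
This proves (5). ∎

## Appendix D. Proof of Lemma 3

Fix an integer $a$. Below, $o(1)$ refers to $L\to\infty$ and is uniform over blocks and data sets. Recall that $n\ge L$.

Let $\bar Q(x,x')$ be the average of $Q(x,\cdot)$ over the cell of $x'$. Lemma 1 gives
$$e^{-1/n}\hat Q\le\bar Q\le e^{1/n}\hat Q+\rho^{-d}e^{-n^2}.$$
By Lemma 2, $Q\ge c_aQ(0,0)\ge c_ae^{-Cn}$ on $\mathsf B_a^2$. Hence $\hat Q=(1+o(1))\bar Q$ there. Averaging (5) over cells now gives
$$\hat Q(x,x')=(1+o(1))\frac{Q(x,0)}{Q(0,0)}\hat Q(0,x'),\qquad x,x'\in\mathsf B_a.$$

For this $a$, the functions in (1) therefore satisfy $h(x)q(x')=(1+o(1))\hat Q(x,x')$ on $\mathsf B_a^2$. In particular, for large $L$,
$$z\ge(1-o(1))\int_{\mathsf B_1}Q(0,x')dx'\ge cQ(0,0),$$
with $c$ independent of $a$. Outside $\mathsf B_a^2$, use $\hat Q\le e^{1/n}\bar Q$ and (4) with $v=v'=0$. This yields
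$$\frac\varepsilon z\le o(1)+C\Big(\sup_{\mathsf B_a^c}\psi+\int_{\mathsf B_a^c}\psi\Big),$$
with $C$ independent of $a$. The algorithm minimises over $a\le n$, so the normalised $\varepsilon_k$ tend to zero uniformly.

Now consider the chosen splitting after normalisation. Since $\max h=1$, we have $\sup_x\int Q(x,x')dx'\ge1$. By (4), $Q(0,0)\ge c$, and hence $\int_{\mathsf B_1}Q(x,x')dx'\ge c'$ for $x\in\mathsf B_1$. Therefore, for large $L$,
$$h(x)\,q(\mathsf B_1)\ge c'-\varepsilon\ge c'/2,\qquad x\in\mathsf B_1.$$
Both factors are at most one, so each is at least $c'/2$. Also $q_0(\mathsf B_1)=1$, and $h_{K+1}$ is bounded below on $\mathsf B_1$. Thus all the $\alpha_k$ are bounded below by a positive constant, and (3) follows for large $L$. ∎

## Appendix E. Proof of Lemma 4

We use induction on $|U|$. By the induction hypothesis, a recursive call $\mathrm{RUN}(u,U')$ returns a singleton with probability $Z(U'\setminus\{u\})/Z(U')$. In step 4 these probabilities telescope to $Z(U\setminus\gamma)/Z(U\setminus\{v\})$.

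A round proposes $\gamma$ with probability $(15/16)^2\,16^{1-|\gamma|}$, and its trial succeeds with probability $16^{|\gamma|-1}w_\gamma$. The round therefore returns $\gamma$ with probability
$$\Big(\frac{15}{16}\Big)^2\,\frac{w_\gamma Z(U\setminus\gamma)}{Z(U\setminus\{v\})}.$$
This formula also holds for $\gamma=\{v\}$. The rounds are independent and
$$Z(U)=\sum_{\gamma:\;v\in\gamma\subset U}w_\gamma Z(U\setminus\gamma),$$
which gives the stated law. The recursive calls are independent of the trial's output, so that output has law $\mathbf W_\gamma/w_\gamma$.

For the cost, put $\bar m_v=\sum_u2^{-|u-v|}m_u$. The expected number of rounds is at most $(16/15)^2$. A given interval with $l+1$ points is thus proposed at most $16^{-l}$ times on average. There are $l+1$ such intervals containing $v$, and their points satisfy $m_u\le\bar m_u\le2^l\bar m_v$. By induction, the expected cost is at most
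$$\bar m_v\Big(1+\sum_{l\ge1}(l+1)8^{-l}\{(l+1)+3l\}\Big)\le\bar m_v(1+0.68+3\times0.38)\le3\bar m_v.\qquad∎$$

## Appendix F. Proofs of Theorems 5 and 6

**Proof of Theorem 5.** By Lemma 3, the forward pass stops at a value of $L$ bounded by a constant. Each block is a union of at most $L$ gaps, so $\sum_kn_k^p\le L^p\mathcal C$. Lemma 1 now gives part 1.

By Lemma 4, the probabilities of the successive runs in Algorithm 3 multiply to $\prod_\gamma w_\gamma/Z(\{0:K\})$. Given the partition, the runs are independent with the required laws. The expansion of (6) shows that the output is exact. Its expected cost is at most $C\sum_v\bar m_v\le3C\sum_um_u$, which proves part 2.

For part 3, let $P_v$ be the probability that $\mathrm{RUN}(v,\{0:v\})$ returns a singleton. Then
$$P_0=1,\qquad Z(\{0:K\})=\prod_{v=1}^KP_v^{-1}.$$
Since $Z$ is increasing and $w_\gamma\le16^{1-|\gamma|}$, we have $P_v^{-1}\le\sum_{l\ge0}16^{-l}=16/15$.

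Independently for each $v$, repeat this call until it has returned $N$ singletons, and let $N_v$ be the number of calls. The ratio $N_v/N\ge1$ has mean $P_v^{-1}$ and relative variance $(1-P_v)/N\le1/(16N)$. Replace $Z(\{0:K\})$ in (7) by $\prod_vN_v/N$. Independence and $K\le T+2$ give the stated mean and variance, and Wald's identity gives the cost. ∎

**Proof of Theorem 6.** Suppose that none of the integers in $[t,t+r)$ is calm. At least $r/2$ of them fail the condition on the same side, say the right. Take the leftmost such point and an interval witnessing its failure. Repeat with the next such point not yet covered.

This gives disjoint intervals of total length $\ell'\ge r/2$, contained in $[t,t+r+\ell']$, on which the $D_u$ sum to more than $\bar D\ell'$. Failure on the left is treated symmetrically. In either case, with $\ell=r+\ell'\le3\ell'$,
$$D(t-\ell,t+\ell)>\bar D\ell/3.$$
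For fixed $\ell$, the left side has mean at most $\bar D\ell/6$. By (A3), Markov's inequality and a union bound over $\ell\ge r$, the probability of finding no calm time decays faster than every power of $r$.

Let $Y_u$ be the value of $D$ on the gap containing $(u-1,u]$. The preceding tail bound, (A3) and the Cauchy–Schwarz inequality show that $Y_u$ has uniformly bounded moments of every order. Hence $\mathbb E\,\mathcal C\le\sum_{u=0}^{T+1}\mathbb EY_u^p\le CT$, which is part 1.

For part 2, let block $k$ contain $[t-1,t]$, and call $\mathrm{RUN}(k,\{0:K\})$. If the returned run $\gamma$ contains $k-1$, its output includes the required path. Otherwise call $\mathrm{RUN}(k-1,\{0:K\}\setminus\gamma)$ and draw the bridge across block $k$. By Lemma 4 the result is exact, and its expected cost given the data is at most $C\bar m_k$.

The variable $Y^*=\sup_uY_u/\sqrt{1+|u-t|}\ge1$ has uniformly bounded moments of every order. Number the gaps $0,1,\dots$ in either direction from the one containing $(t-1,t]$. Let $r_i$ be one plus the total length of gaps $0:i-1$.

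On gap $i$, the value of $D$, and hence the length, is at most $Y^*\sqrt{r_i}$. Thus $\sqrt{r_{i+1}}\le\sqrt{r_i}+Y^*$, and the value of $D$ on gap $i$ is at most $(i+1)(Y^*)^2$. Since each block contains a bounded number of gaps,
$$\bar m_k\le C\sum_{j\ge0}2^{-j}(j+1)^p(Y^*)^{2p}.$$
The right side has bounded mean, which proves part 2.

For part 3, keep the blocks up to the last cut point $s\le t$. Replace the others by the single block $[s,t+1]$, with the data after $t$ removed and a dummy step at the end. Removing data preserves calmness, so these are the blocks that step 2 of Algorithm 1 produces for the truncated data. By Lemma 3 they satisfy (3). The new block is no larger than the first one it replaces, so constructing it has bounded expected cost. The argument for part 2 then applies. ∎
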